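\documentclass[10pt]{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\ind}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}

\begin{document}
\title{Optimal stopping for L\'evy processes:\\ a short proof of the averaging theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the theorem of Mordecki and Mishura on one-sided optimal stopping of a L\'evy process that is discounted or drifts to $-\infty$. The reward is assumed to be bounded above by the expectation of a non-negative, non-decreasing \emph{averaging function} of the overall supremum, with equality on a half-line outside which this function vanishes. The proof rests on one identity for the supremum after a stopping time, and uses neither excessive functions nor martingale theorems. Non-negativity of the averaging function is used in the original proof but is missing from the original statement. We show that it cannot be dropped, and we find the value function when it fails.
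\end{abstract}

{Keywords: Optimal stopping, L\'evy processes, averaging function}

{AMS MSC: 60G40, 60G51}

\section{Introduction}
The use of the overall maximum to solve optimal stopping problems goes back to \cite{dlt}, who treated random walks with the rewards $x^+$ and $(e^x-1)^+$. Perpetual calls and puts for L\'evy processes were solved in these terms by \cite{mordecki}, and \cite{ak} recovered the put from a first passage identity. Integer powers followed, in \cite{ns} for random walks and in \cite{ks} for L\'evy processes. Then \cite{surya} isolated what these cases share: the reward is the expectation of an \emph{averaging function} of the supremum. \cite{cst} carried this idea to Hunt processes. The main theorem of \cite{mm}, which is our subject, needs the averaging function only on a half-line.

The usual proof of such a theorem has two separate parts. A fluctuation identity gives the payoff of the first passage time. To bound the payoff of all other stopping times, one shows that an expected supremum is excessive (see \cite{fk}), that an excessive function of the process yields a right-continuous supermartingale, and that optional sampling applies, possibly at an infinite time. This is the route of \cite{cst}, \cite{mm} and \cite{mo}. For lower semicontinuous rewards, \cite{lz} replace right-continuity by a discretization.

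Our approach is to compare the supremum after a stopping time with the supremum of the whole path. This comparison is not new. \cite{bf} use it to prove that level passage times are optimal when the reward process is given as a conditional expectation of integrated running suprema. It appears, combined with the Snell envelope, in Theorem 3.1 of \cite{em}, on supermartingales of class (D) with a semicontinuous index process. For L\'evy processes the closest work is \cite{bog}, whose Lemmas 3.1 and 3.2 condition at an arbitrary stopping time and at the candidate optimal time, in two separate computations. There the discount rate is positive, the averaging function is built on the whole line by a transform that requires exponential moments, and no payoff is assigned to never stopping.

The first purpose of this paper is to turn the comparison into a complete proof of the theorem of \cite{mm}, which allows a zero discount rate, a discontinuous averaging function, and infinite stopping times rewarded by an upper limit. The proof contains one computation, Lemma \ref{lemma:one}. It gives the upper bound and the optimality of first passage in a single line. It also shows that never stopping pays nothing, so martingale theory is not needed at infinity either. Thus the second part of the usual proof disappears, together with the theorems behind it. We know of no earlier proof in this generality that does without them.

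The second purpose is to correct the statement. As printed in \cite{mm}, it lets the averaging function take negative values, and it is then false. We assume non-negativity, as the original proof does, and we show that this loses no case in which the printed conclusion is true.

Section 2 contains the theorem, its proof, and the case of a signed averaging function. Section 3 deduces the result for polynomial rewards. Section 4 gives two examples for Brownian motion.

\section{Setting of the problem and main results}
Let $X=\{X_t\}_{t\geq0}$ be a L\'evy process with c\`adl\`ag paths, relative to a filtration $(\F_t)_{t\geq 0}$ that satisfies the usual conditions. Under $\PP_x$ it starts at $x$. Write $\M$ for the set of stopping times with values in $[0,\infty]$. Fix a discount rate $r\geq0$. As in \cite{mm}, we assume throughout that
\begin{equation}\label{eq:standing}
r>0,\qquad\text{or}\qquad r=0\ \text{ and }\ X_t\to-\infty\ \text{ a.s.}
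\end{equation}
Let $e(r)$ be exponential with parameter $r$ and independent of $\F_\infty$, with $e(0)=\infty$. For $t\in[0,\infty]$, the supremum that remains at time $t$ is
$$
M_t=\sup\{X_s\colon t\leq s\leq e(r),\ s<\infty\},\qquad \sup\emptyset=-\infty,
$$
and $M=M_0$ is the overall supremum. By \eqref{eq:standing}, almost surely $M$ is finite and
\begin{equation}\label{eq:down}
M_t\downarrow-\infty\quad\text{as } t\uparrow\infty.
\end{equation}
Every function applied to $M_t$ is given the value $0$ at $-\infty$.

We use two textbook properties of $X$, found in Theorem I.32 of \cite{protter} and Proposition I.7 of \cite{bertoin}.
\begin{itemize}
\item \emph{Strong Markov property.} For $\tau\in\M$, on $\{\tau<\infty\}$, the process $\{X_{\tau+s}-X_\tau\}_{s\geq0}$ is independent of $\F_\tau$ and has the law of $X$ under $\PP_0$.
\item \emph{Quasi-left-continuity.} If stopping times $\sigma_k$ increase to $\rho$, then $X_{\sigma_k}\to X_\rho$ a.s.\ on $\{\rho<\infty\}$.
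\end{itemize}

For a Borel reward $g\colon\R\to[0,\infty)$, the problem is to compute the value function
\begin{equation}\label{eq:osp}
x\mapsto\sup_{\tau\in\M}\E_x e^{-r\tau}g(X_\tau)
\end{equation}
and to find a stopping time that attains it. On $\{\tau=\infty\}$ the payoff $e^{-r\tau}g(X_\tau)$ means $\limsup_{t\to\infty}e^{-rt}g(X_t)$.

\begin{theorem}[\cite{mm}]\label{theorem:one}
Assume \eqref{eq:standing}, and let $g\colon\R\to[0,\infty)$ be Borel. Suppose that $x^*\in\R$ and a non-decreasing function $G^*\colon[x^*,\infty)\to[0,\infty)$ satisfy
$$
\E_xG^*(M)=g(x)\quad\text{for } x\geq x^*.
$$
Extend $G^*$ by zero to a function $G$ on $\R$, and put $V(x)=\E_xG(M)$. If
\begin{equation}\label{eq:majorant}
V(x)\geq g(x)\quad\text{for } x<x^*,
\end{equation}
then $V$ is the value function \eqref{eq:osp}, and
$$
\tau^*=\inf\{t\geq0\colon X_t\geq x^*\}
$$
is an optimal stopping time.
\end{theorem}

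\begin{remark}
This differs from Theorem 1 of \cite{mm} in two respects. The hypothesis $\lim_{x\to-\infty}g(x)=0$ is left out, because we do not need it. The hypothesis $G^*\geq0$ is written down; the original proof uses it when it applies its Lemma 2 to $G$. Section \ref{example:sign} gives a counterexample without it, and Proposition \ref{prop:sign} settles the signed case.
\end{remark}

We have to show that no stopping time earns more than $V(x)$, and that $\tau^*$ earns exactly $V(x)$. Both facts come from the following lemma.

\begin{lemma}\label{lemma:one}
Let $f\colon\R\to[0,\infty)$ be Borel and put $h(y)=\E_yf(M)$. For every $\tau\in\M$ and $x\in\R$,
$$
\E_x e^{-r\tau}h(X_\tau)\ind_{\{\tau<\infty\}}=\E_xf(M_\tau).
$$
\end{lemma}

\begin{proof}
Outside $A=\{\tau<\infty,\ \tau\leq e(r)\}$ we have $f(M_\tau)=0$. On $A$,
$$
M_\tau=X_\tau+\sup\{X_{\tau+s}-X_\tau\colon 0\leq s\leq e(r)-\tau,\ s<\infty\}.
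$$
Given $\F_\infty$, the event $A$ has probability $e^{-r\tau}\ind_{\{\tau<\infty\}}$, and given also $A$, the time $e(r)-\tau$ has the law of $e(r)$. This is the lack of memory of $e(r)$, and is trivial for $r=0$. So by the strong Markov property, given $\F_\tau$ and $A$, the supremum in the display has the law of $M$ under $\PP_0$. Hence $\E_x[f(M_\tau)\mid\F_\tau]=e^{-r\tau}h(X_\tau)\ind_{\{\tau<\infty\}}$.
\end{proof}

\begin{remark}
At a first passage time, Lemma \ref{lemma:one} yields the fluctuation identity of \cite{ak}, \cite{surya} and \cite{mm}. At a general stopping time it is a representation of the kind studied in \cite{bf} and \cite{em}, obtained by the conditioning also used in \cite{bog}.
\end{remark}

\begin{proof}[Proof of Theorem \ref{theorem:one}]
The functions $G$ and $V(y)=\E_0G(y+M)$ are non-negative and non-decreasing. Since $M\geq X_0$, we have $V=g$ on $[x^*,\infty)$. Hence $V$ is finite, and $g\leq V$ everywhere by \eqref{eq:majorant}.

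\smallskip
\emph{Step 1: never stopping pays nothing.}
Put $H(y)=\int_y^{y+1}G(u)\,du$. Then $U(y)=\E_yH(M)=\int_y^{y+1}V(u)\,du$ is continuous, and $U\geq V\geq g$. For $\varepsilon>0$ and $n\geq1$, let $\sigma=\inf\{t\geq n\colon e^{-rt}U(X_t)>\varepsilon\}$. By right-continuity, $\sigma$ is a stopping time and $e^{-r\sigma}U(X_\sigma)\geq\varepsilon$ on $\{\sigma<\infty\}$. Lemma \ref{lemma:one} gives
$$
\varepsilon\,\PP_x\Big(\limsup_{t\to\infty}e^{-rt}U(X_t)>\varepsilon\Big)
\leq\varepsilon\,\PP_x(\sigma<\infty)\leq\E_xH(M_\sigma)\leq\E_xH(M_n).
$$
The last term tends to $0$ as $n\to\infty$, because $H(M_n)$ is dominated by the integrable variable $H(M)$ and is eventually zero by \eqref{eq:down}. Thus $e^{-rt}g(X_t)\to0$ a.s.

\smallskip
\emph{Step 2: the upper bound.}
For any $\tau\in\M$, Step 1, Lemma \ref{lemma:one} and $M_\tau\leq M$ give
\begin{equation}\label{eq:chain}
\E_xe^{-r\tau}g(X_\tau)\leq\E_xe^{-r\tau}V(X_\tau)\ind_{\{\tau<\infty\}}=\E_xG(M_\tau)\leq\E_xG(M)=V(x).
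\end{equation}

\smallskip
\emph{Step 3: equality for $\tau^*$.}
The stopping times $\sigma_k=\inf\{t\geq0\colon X_t>x^*-1/k\}$ increase to a limit $\rho\leq\tau^*$. Quasi-left-continuity gives $X_\rho\geq x^*$ on $\{\rho<\infty\}$, so $\tau^*=\rho$ a.s. The first inequality in \eqref{eq:chain} is an equality for $\tau^*$, since $V=g$ on $[x^*,\infty)$. For the second we check that $G(M_{\tau^*})=G(M)$ a.s. If $M<x^*$, both sides vanish. If $M\geq x^*$, then $\sigma_k\leq e(r)$ and $M_{\sigma_k}\geq x^*-1$ for all $k$. So $\tau^*\leq e(r)$, and $\tau^*<\infty$ by \eqref{eq:down}. As $X_t<x^*\leq X_{\tau^*}$ for $t<\tau^*$, it follows that $M_{\tau^*}=M$.
\end{proof}

\begin{remark}
The argument is the line \eqref{eq:chain}; the rest secures the full generality of the statement. Step 1 can be deleted if the payoff on $\{\tau=\infty\}$ is defined to be zero. Quasi-left-continuity serves to show that the level $x^*$ is reached when $M=x^*$, which the proof in \cite{mm} takes for granted. This event does not matter if $G^*(x^*)=0$.
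\end{remark}

\begin{remark}
Since $V(x)$ is finite, \eqref{eq:chain} also describes all the optimal rules. A stopping time $\tau$ is optimal under $\PP_x$ if and only if, almost surely, $G(M_\tau)=G(M)$ and, on $\{\tau<\infty\}$, $g(X_\tau)=V(X_\tau)$.
\end{remark}

The next result shows that Theorem \ref{theorem:one} contains every true case of the statement printed in \cite{mm}.

\begin{proposition}\label{prop:sign}
Keep the hypotheses of Theorem \ref{theorem:one}, but let $G^*$ take arbitrary real values. Then the value function \eqref{eq:osp} is
$$
W(x)=\E_x\big[G(M)^+\big].
$$
In particular, $V$ is the value function if and only if $\PP_x(G(M)<0)=0$ for all $x$. In that case $(G^*)^+$ satisfies the hypotheses of Theorem \ref{theorem:one} with the same $g$, $x^*$ and $V$.
\end{proposition}

\begin{proof}
We have $G\leq G^+\leq G+|G^*(x^*)|$. So the non-decreasing function $W$ is finite, and $g\leq V\leq W$. By Theorem \ref{theorem:one} with averaging function $(G^*)^+$, the reward $W$ has value function $W$. Hence the value function of $g$ is at most $W$.

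The set $I=\{a\geq x^*\colon G^*(a)\geq0\}$ is a half-line, non-empty because $g(x^*)\geq0$. For $a\in I$, Theorem \ref{theorem:one} applies with threshold $a$ to the reward $g\ind_{[a,\infty)}\leq g$. Hence the value function of $g$ is at least $\E_xG(M)\ind_{\{M\geq a\}}$. By monotone convergence, the supremum of these bounds over $a\in I$ is $W(x)$.

The last two assertions follow from $W(x)-V(x)=\E_x[G(M)^-]$.
\end{proof}

\section{Polynomial rewards}
We now recover the application in \cite{mm}, following their deduction. Let $p$ be a monic polynomial of degree $n\geq1$ with $p(0)=0$, and let $g(x)=(p(x^+))^+$. Assume that
\begin{equation}\label{eq:moments}
\E_0M^n<\infty\quad\text{and}\quad\PP_0(M>0)>0.
\end{equation}
For $k\leq n$, the polynomial $x\mapsto\E_0(x+M)^k$ is monic of degree $k$. So there is a unique monic polynomial $P$ of degree $n$ with $\E_xP(M)=p(x)$ for all $x$. It has a positive root: otherwise $P>0$ on $(0,\infty)$ and $P(0)\geq0$, which would give $p(0)=\E_0P(M)>0$.

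\begin{theorem}[\cite{mm}]
Assume \eqref{eq:standing} and \eqref{eq:moments}. Let $x^*$ be the largest root of $P$, and put $V(x)=\E_xP(M)\ind_{\{M\geq x^*\}}$. If $P$ is non-decreasing on $[x^*,\infty)$ and $V\geq g$ on $(-\infty,x^*)$, then $V$ is the value function \eqref{eq:osp} and $\tau^*$ is optimal.
\end{theorem}

\begin{proof}
On $[x^*,\infty)$ we have $P\geq0$. For $x\geq x^*>0$ this gives $p(x)=\E_xP(M)\geq0$, and so $\E_xP(M)=g(x)$. Take $G^*=P$ in Theorem \ref{theorem:one}.
\end{proof}

The sign condition is automatic here, so the polynomial theorem needs no correction.

\section{Examples}
In both examples $X$ is a standard Brownian motion and $r=1/2$. Under $\PP_x$ the supremum $M$ then has density $e^{x-y}$ on $y\geq x$.

\subsection{Example 1: An averaging function that changes sign}\label{example:sign}
Take $g(x)=x^+$, $x^*=0$ and $G^*(y)=y-1$. For $x\geq0$ we have $\E_xG^*(M)=x=g(x)$, and for $x<0$,
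$$
V(x)=e^x\int_0^\infty(y-1)e^{-y}\,dy=0=g(x).
$$
All the hypotheses printed in Theorem 1 of \cite{mm} hold. Yet $V(0)=0$, while starting from $0$ and stopping at level $1$ earns $e^{-1}$. The correct value function, given by Proposition \ref{prop:sign}, is $\E_x(M-1)^+$. It equals $e^{x-1}$ for $x\leq1$ and $x$ for $x\geq 1$.

\subsection{Example 2: A reward with no integrable bound}
The condition $\E_x\sup_te^{-rt}g(X_t)<\infty$ is often imposed in optimal stopping, for instance in \cite{cst}. Theorem \ref{theorem:one} covers rewards for which it fails. Take $x^*=2$, $G^*(y)=e^y/y^2$, and $g(x)=e^x/x$ for $x\geq2$, with $g=0$ elsewhere. Then $G^*$ is positive and non-decreasing, and $V(x)=e^x/\max(x,2)$. So the theorem applies, and it is optimal to stop on entering $[2,\infty)$.

Put $S=\sup_te^{-t/2}g(X_t)$. For $a\geq2$, let $\rho_a$ be the first time that $X_t-t/2$ equals $a$. Under $\PP_0$ this time is finite with probability $e^{-a}$, and conditionally on being finite it has mean $2a$. By Markov's inequality, $\PP_0(\rho_a\leq4a)\geq e^{-a}/2$. On this event $a\leq X_{\rho_a}\leq3a$, so $S\geq e^a/(3a)$. Therefore
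$$
\E_0S\geq\int_2^\infty\frac{e^{-a}}{2}\,d\Big(\frac{e^a}{3a}\Big)=\int_2^\infty\frac{a-1}{6a^2}\,da=\infty.
$$

\end{document}
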